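# The optimality equation in denumerable state semi-Markov games with private information, scrambling conditions and counterexamples

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider zero-sum semi-Markov games with a hidden denumerable state, finite action sets, bounded rewards and private signals for both players. The transition probabilities satisfy a one-step scrambling condition. Suppose that one player is shown the signals and actions of the other after a fixed delay, the other's signal sets being finite if the delay is positive. We prove that the average reward optimality equation then has a bounded solution. The bound does not depend on the number of states or on the laws of the signals, and neither player needs to observe the rewards. Both players have policies that are optimal in a strong sense, and value-iteration determines the average value with an error of order $1/n$. Without the disclosure of signals the result is false. Every finite game with public signals can then be simulated exactly by a game whose state is redrawn from a fixed distribution at each step with probability arbitrarily close to one.

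KEY WORDS & PHRASES: *semi-Markov game, denumerable state space, private signals, delayed information, optimality equation, scrambling condition, uniform value, value-iteration method.*

## 1. INTRODUCTION

We study a two-person zero-sum semi-Markov game with a denumerable state space $I$ and action sets $A$ and $B$. At a decision epoch at which the state is $i$, four things happen.

1. Signals $(y,z)$ are drawn with probability $s(y,z|i)$. Player 1 sees $y$ and player 2 sees $z$.
2. The players simultaneously choose $a\in A$ and $b\in B$. Player 2 pays $r(i,a,b)$ to player 1. The expected time to the next epoch is $\tau(i,a,b)$.
3. Signals $(y',z')$ are drawn with probability $s'(y',z'|i,a,b)$. Player 1 sees $y'$ and player 2 sees $z'$.
4. Independently of $(y',z')$, the next state $j$ is drawn with probability $p_{ij}(a,b)$.

We call $w=(y,a,y')$ and $x=(z,b,z')$ the *records* of the two players for this epoch, and write $X$ for the set of all $x$. Each player remembers his own records. He knows the state, the rewards and the elapsed time only as far as his signals reveal them. The following assumptions are in force everywhere.

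A1. There are numbers $\tau_0>0$ and $M$ with $|r(i,a,b)|\le M$ and $\tau_0\le\tau(i,a,b)\le M$ for all $i,a,b$.

A2. The sets $A$ and $B$ are finite, and the signal sets are at most denumerable.

Our question is whether a recurrency condition on $p_{ij}(a,b)$ gives a bounded solution to the optimality equation, whatever the laws $s$ and $s'$ may be. We shall use two conditions.

S. There is a number $\rho>0$ such that
$$\sum_{j\in I}\min[p_{ij}(a,b),\,p_{i'j}(a',b')]\ge\rho\qquad\text{for all }(i,a,b)\text{ and }(i',a',b').$$

D. There is an integer $d\ge0$ such that, for every $n$, the record of player 2 for epoch $n$ is shown to player 1 at the end of epoch $n+d$. If $d\ge1$, the set $X$ is finite.

Condition D discloses nothing to player 2. It covers all games with public signals and actions, and all games in which player 1 sees whatever player 2 sees. It also allows both players to hold private information at all times.

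For one decision maker who sees the state, Federgruen and Tijms [6] obtained a bounded solution under each of three conditions. These are a bounded mean time to reach a fixed state (their C1), a simultaneous Doeblin condition (C2), and a simultaneous scrambling condition in $\nu$ steps (C3). Condition S is C3 with $\nu=1$, except that it also compares two decisions in the same state. Games with an observed state were treated under such conditions in [5].

With a hidden state the situation is different. Mertens [10] conjectured that the average value over $n$ epochs converges in every finite game. He also conjectured that a player who sees whatever his opponent sees can guarantee the limit in all sufficiently long games. Ziliotto [17] disproved both conjectures. With a single player the limit exists [15], but no algorithm approximates it [9]. The positive results of [14] and [7] require the better informed player to control the transitions or the evolution of the information.

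The work closest to ours is that of Chatterjee, Lurie, Saona and Ziliotto [2]. They prove existence and approximability of the uniform value for finite games with public signals and actions, under a Doeblin condition on the common belief. They verify that condition for ergodic games without signals, and for games in which long products of the transition-signal matrices are strictly positive. For a single player, bounded solutions of the optimality equation are known under various conditions, see [13], [4] and the references there. The contraction condition in [4] allows compact state and action spaces. For a finite state space with the discrete metric and an arbitrary signal law, it asks for an ergodic coefficient above $2/3$ under each action.

These arguments work with a single belief about the state. With unequal information, player 2 must also form a belief about the memory of player 1. This memory obeys no recurrency condition, since player 1 may keep a secret for ever. We therefore do not try to show that beliefs merge. We show instead that player 1, by overwriting his memory at a random epoch, can reproduce a fixed fraction of the play from another starting position. Afterwards he can tell almost exactly whether he has succeeded.

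In section 2 we use this to prove that under S and D the optimality equation has a bounded solution and both players have strongly optimal policies. In particular, Mertens' second conjecture is true for the games above under S. The value-iteration method is considered in section 3. In section 4 we show that S cannot be replaced by C1, C2 or two-step scrambling, and that D cannot be omitted. Without D, Mertens' first conjecture fails under S for every $\rho<1$.

## 2. THE OPTIMALITY EQUATION

In this section S and D are assumed. Put $\kappa=1$ if $d=0$ and $\kappa=|X|^{-d}$ otherwise, and define
$$t_0=\Big\lceil \frac{48}{\rho}\ln\frac{10}{\kappa\rho}\Big\rceil,\qquad C=\frac{84\,t_0(t_0+d)}{\kappa\rho^2}.\tag{2.1}$$
For $d=0$ the constant $C$ depends on $\rho$ only. We write $\|\cdot\|$ for the $\ell^1$-norm and $\operatorname{sp}(\varphi)=\sup\varphi-\inf\varphi$.

We first describe the space on which the equation is posed. A *position* is a nonnegative summable function $u(\theta,\omega,i)$ with $\omega=(o,\zeta)$. The labels $\theta$ and $o$ range over at most denumerable sets, and $\zeta\in X^d$. The position is *normalized* if $\|u\|=1$.

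In the game started in $u$, the triple $(\theta,\omega,i)$ is drawn from $u$. Player 1 is told $\theta$ and $o$, and player 2 is told $\omega$. The entries of $\zeta$ count as the records of player 2 for the epochs $-d,\dots,-1$, and are disclosed according to D. An ordinary initial distribution is a position in which $\theta$ and $\omega$ are constant.

At epoch $n$ the labels have become
$$\theta_n=(\theta,w_0,\dots,w_{n-1}),\qquad \omega_n=(\omega,x_0,\dots,x_{n-1}).$$
The last $d$ records in $\omega_n$ form $\zeta_n$. The rest forms $o_n$, which both players know. Thus
$$o_{n+d}=\omega_n.\tag{2.2}$$

Decision rules are conditional distributions $\pi(a|\theta,o,y)$ and $\psi(b|\omega,z)$. A pair of them transforms $u$ into the position $Lu=L(\pi,\psi)u$ given by
$$Lu(\theta w,\omega x,j)=\sum_i u(\theta,\omega,i)\,s(y,z|i)\,\pi(a|\theta,o,y)\,\psi(b|\omega,z)\,s'(y',z'|i,a,b)\,p_{ij}(a,b).\tag{2.3}$$
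The map $L$ is linear and positive. It preserves the mass attached to each old pair $(\theta,\omega)$, and it commutes with multiplication by a function of that pair.

A policy is a sequence of decision rules, and is also denoted by $\pi$ or $\psi$. For given policies we write $L_n$ for the map of epoch $n$, and $u_n=L_{n-1}\cdots L_0u$. When an argument of a position is omitted, it is summed over.

Fix a bounded reward function $\varphi(i,a,b)$ and a discount factor $0<\beta<1$ per epoch. The pure policies of each player form a compact metric space, and the expected discounted reward is continuous on the product of these spaces. By the minimax theorem and Kuhn's theorem (see [11]), the game started in $u$ has a value $V(u)$ and both players have optimal policies. Nothing changes if the players may remember the outcomes of private lotteries. For positions that are not normalized, expected rewards are extended linearly in $u$.

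The first lemma collects familiar facts. Part (b) is the splitting argument of [1], and (c) and (d) are the two halves of the recursive formula of [11].

LEMMA 2.1.

(a) $V(\lambda u)=\lambda V(u)$ for $\lambda\ge0$, and $|V(u)-V(u')|\le\|u-u'\|\sup|\varphi|/(1-\beta)$.

(b) Let $\alpha_1,\alpha_2,\dots$ be nonnegative functions with sum 1. If they depend only on $(\theta,o)$, then $V(u)\ge\sum_kV(\alpha_ku)$. If they depend only on $\omega$, then $V(u)\le\sum_kV(\alpha_ku)$.

(c) Let $u$ be normalized, let $\pi$ be optimal in $u$ and let $\psi$ be any policy. If $R$ is the expected discounted reward of the first $N$ epochs, then $V(u)\le R+\beta^NV(u_N)$.

(d) Let $u$ be normalized and let $\psi$ be optimal in $u$. Suppose that player 1 plays in any way for $N\ge0$ epochs, with expected discounted reward $R$. He then chooses a label on the basis of what he knows, possibly by a lottery. If $\bar q$ is the joint law of this label, of $\omega_N$ and of the state at epoch $N$, then $V(u)\ge R+\beta^NV(\bar q)$.

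PROOF. Part (a) holds for the reward under each pair of policies, and hence for the value. For (b), the player concerned draws $k$ with probability $\alpha_k$ and then uses an optimal policy for $\alpha_ku$. For (c), let player 2 follow $\psi$ for $N$ epochs and then an optimal policy for $u_N$. For (d), let player 1 continue with an optimal policy for $\bar q$, and note that the remaining rules of $\psi$ form a policy in the position $\bar q$. ∎

The next lemma says that if one position is part of another, then player 1 can after some time nearly single out that part.

LEMMA 2.2. Let $0\le q\le\bar q$ with $\bar q$ normalized, and let $q_n$ and $\bar q_n$ evolve under the same policies. For each $t\ge1$ there is a function $\alpha$ of $(\theta_{t+d},o_{t+d})$, with values in $[0,1]$, such that
$$\|q_{t+d}-\alpha\bar q_{t+d}\|\le(1-\rho)^{t/2}.$$

PROOF. Fix $a$ and $b$. Let $\xi$ be a random state and let $\xi'$ be drawn from $p_{\xi\,\cdot}(a,b)$. For bounded $f$ we have
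$$\operatorname{Var}E[f(\xi)|\xi']\le(1-\rho)\operatorname{Var}f(\xi).\tag{2.4}$$
This is a case of the contraction theorem in [3], and we include a short proof. Put $Uf(i)=E[E[f(\xi)|\xi']\,|\,\xi=i]$. The operator $U$ is self-adjoint and nonnegative definite on $L^2$ of the law of $\xi$. It preserves means, and $\operatorname{sp}(Uf)\le(1-\rho)\operatorname{sp}(f)$ by S. If $f$ has mean 0 and variance 1, the left side of (2.4) equals $\langle f,Uf\rangle$. The spectral theorem and Jensen's inequality give
$$\langle f,Uf\rangle^n\le\langle f,U^nf\rangle\le(1-\rho)^n\operatorname{sp}(f).$$
Taking $n$th roots and letting $n\to\infty$ proves (2.4).

Now put $\alpha_n(\theta,\omega)=q_n(\theta,\omega)/\bar q_n(\theta,\omega)$, with $0/0=0$, and
$$D_n=\sum_{\theta,\omega,i}\bar q_n(\theta,\omega,i)\Big\{\frac{q_n(\theta,\omega,i)}{\bar q_n(\theta,\omega,i)}-\alpha_n(\theta,\omega)\Big\}^2 .$$
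Fix $\theta,\omega,w,x$. Let $f(i)$ be the expression in braces, and let $\mu(i)$ be the coefficient of $p_{ij}(a,b)$ in formula (2.3) for $L_n\bar q_n$. The labels $(\theta w,\omega x)$ contribute $\|\mu\|\operatorname{Var}E[f(\xi)|\xi']$ to $D_{n+1}$, where $\xi$ has law $\mu/\|\mu\|$. By (2.4) this is at most $(1-\rho)\sum_i\mu(i)f(i)^2$. The sum of $\mu(i)$ over $w$ and $x$ is $\bar q_n(\theta,\omega,i)$. Hence $D_{n+1}\le(1-\rho)D_n$.

Since $D_0\le1$, the Cauchy–Schwarz inequality gives $\|q_t-\alpha_t\bar q_t\|\le(1-\rho)^{t/2}$. The next $d$ maps $L_n$ do not increase the norm, and they commute with multiplication by $\alpha_t(\theta_t,\omega_t)$. By (2.2), this factor is a function of $(\theta_{t+d},o_{t+d})$. ∎

The main step is the following lemma. Starting from $u'$, player 1 produces a position that contains a nearly recognizable copy of the position reached from $u$, apart from a set of labels of player 2.

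LEMMA 2.3. Let $u$ and $u'$ be normalized, and let $v$ be a position with $v\le u$, $v\le u'$ and $\|v\|=1-\varepsilon$. Let $\pi$ and $\psi$ be policies, let $t\ge1$ and $0<c<1$, and put $N=2t+d$. Then player 1 can play $N$ epochs from $u'$ against $\psi$, and choose a label at epoch $N$, so that the following holds.

(i) With probability $c$, decided by an initial lottery, he simply follows $\pi$.

(ii) Let $\bar q$ be the resulting position, as in Lemma 2.1(d). There are a function $\alpha(\theta,o)$ with values in $[0,1]$ and a set $G$ of labels $\omega_N$ such that
$$\|\alpha\bar q-c1_Gu_N\|\le2(1-\rho)^{t/2},\qquad \|1_{G^c}u_N\|\le\varepsilon\Big(1+\frac{ct}{\kappa(1-c)}\Big).\tag{2.5}$$

PROOF. Let $u_n$, $u'_n$ and $v_n$ evolve under $(\pi,\psi)$. We first cut $u-v$ into pieces. Put $e_0=u-v$, and for $n=1,\dots,t$ define
$$\hat e_n=L_{n-1}e_{n-1},\qquad f_n(\theta,\omega,j)=\min\Big[\hat e_n(\theta,\omega,j),\ \hat e_n(\theta,\omega)\frac{v_n(\omega,j)}{v_n(\omega)}\Big],\qquad e_n=\hat e_n-f_n .$$
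Where $v_n(\omega)=0$ we take $f_n=\hat e_n$.

After normalization, both $\hat e_n(\theta,\omega,\cdot)$ and $v_n(\omega,\cdot)$ are mixtures of rows $p_{i\,\cdot}(a,b)$. By the convexity of the norm, the inequality in S extends to such mixtures. Thus $\|f_n\|\ge\rho\|\hat e_n\|$, and induction gives
$$\|e_t\|\le(1-\rho)^t,\qquad \hat e_n\le u_n-v_n,\qquad u_t-e_t=v_t+\sum_{n=1}^tL_{t-1}\cdots L_nf_n .\tag{2.6}$$

Call a label $\omega$ of epoch $n$, where $1\le n\le t$, *poor* if
$$\kappa(1-c)\,v_n(\omega)<ct\,\hat e_n(\omega).$$
Let $G$ be the event that none of $\omega_1,\dots,\omega_t$ is poor, and let $F_n$ be the event that $\omega_n$ is the first poor one. By (2.6),
$$\|1_{F_n}v_n\|\le\frac{ct}{\kappa(1-c)}\,\|1_{F_n}(u_n-v_n)\|.$$
The events $F_n$ are disjoint and $\|u-v\|=\varepsilon$, so the norms on the right add up to at most $\varepsilon$. Writing $u_N=v_N+(u_N-v_N)$, we obtain the second inequality in (2.5).

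Player 1 now acts as follows. He draws a number $J$, equal to 0 with probability $c$ and to each of $1,\dots,t$ with probability $(1-c)/t$. He keeps a label, which starts as $\theta$ and to which he appends his records. He always applies $\pi$ to this label and to the true common label $o$.

If $J=n\ge1$, he overwrites his label once, at the start of epoch $n$. He guesses the undisclosed records by drawing $\hat\zeta$ uniformly from $X^d$, and puts $\hat\omega=(o_n,\hat\zeta)$. He then replaces his label by $\theta$ with probability $\hat e_n(\theta,\hat\omega)/\hat e_n(\hat\omega)$. If the denominator is zero he keeps the old label. This way of playing satisfies (i).

Let $\bar q_n$ be the joint law of his label, of $\omega_n$ and of the state at epoch $n$, after any overwriting. Consider the part of $\bar q_n$ on which $J=n$. Before the overwriting it equals $(1-c)u'_n/t$, which is at least $(1-c)v_n/t$. The guess is right with probability $\kappa$. So, if $\omega$ is not poor and $\hat e_n(\omega)>0$, this part gives $(\theta,\omega,j)$ a mass of at least
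$$\frac{1-c}{t}\,v_n(\omega,j)\,\kappa\,\frac{\hat e_n(\theta,\omega)}{\hat e_n(\omega)}\ \ge\ c\,\hat e_n(\theta,\omega)\frac{v_n(\omega,j)}{v_n(\omega)}\ \ge\ c\,f_n(\theta,\omega,j).$$
If $\hat e_n(\omega)=0$, the lower bound $cf_n$ is trivial. After epoch $n$ this part evolves by the maps $L_n,L_{n+1},\dots$. The part of $\bar q_t$ on which $J=0$ is $cu'_t\ge cv_t$. Adding the parts and using (2.6), we find
$$\bar q_t\ge c1_G(u_t-e_t).$$

Apply Lemma 2.2 to these two positions for the remaining $t+d$ epochs. It gives a function $\alpha$ with
$$\|\alpha\bar q_N-c1_G(u_N-L_{N-1}\cdots L_te_t)\|\le(1-\rho)^{t/2}.$$
Since $\|e_t\|\le(1-\rho)^t$, the first inequality in (2.5) follows with $\bar q=\bar q_N$. ∎

The copy in Lemma 2.3 is not exact, and the bound of Lemma 2.1(a) on the effect of the error grows without limit as $\beta\to1$. We get round this by using Lemma 2.3 twice. The first use bounds the modulus of continuity of $V$ in terms of its span. The second bounds the span in terms of the modulus, with a small coefficient.

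LEMMA 2.4. For $\frac12\le\beta<1$ and all normalized $u$ and $u'$,
$$|V(u)-V(u')|\le C\operatorname{sp}(\varphi)\,\min\Big[1,\ \frac{81}{\kappa\rho}\|u-u'\|^{1/3}\Big].$$

PROOF. By an affine change of $\varphi$ we may suppose that $0\le\varphi\le1$. Let $m$ be the infimum of $V$ over the normalized positions, so that $0\le(1-\beta)m\le1$. Replace $\varphi$ by $\varphi-(1-\beta)m$. Now $|\varphi|\le1$, $V\ge0$, and the infimum is 0.

Let $\Lambda$ be the supremum of $V$ over the normalized positions. Let $H$ be the least number such that $|V(u)-V(u')|\le H\|u-u'\|^{1/3}$ for all positions of mass at most 1. Both numbers are finite by Lemma 2.1(a).

Take $u,u',v,\varepsilon,t,c$ as in Lemma 2.3, with $\pi$ optimal for player 1 in $u$ and $\psi$ optimal for player 2 in $u'$. Let $R$ be the expected discounted reward of the first $N$ epochs from $u$ under $(\pi,\psi)$. Let $R'$ be that of the play from $u'$ constructed in Lemma 2.3. By (i) and $\|u-u'\|\le2\varepsilon$,
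$$R'\ge cR-N(1-c+2\varepsilon).$$
By Lemma 2.1(b), $V\ge0$ and (2.5),
$$V(\bar q)\ge V(\alpha\bar q)\ge cV(1_Gu_N)-2He^{-\rho t/6},\qquad V(1_Gu_N)\ge V(u_N)-\Lambda\|1_{G^c}u_N\|.$$
Parts (c) and (d) of Lemma 2.1 give $V(u)\le R+\beta^NV(u_N)$ and $V(u')\ge R'+\beta^NV(\bar q)$. Together these inequalities yield
$$cV(u)-V(u')\le(2t+d)(1-c+2\varepsilon)+c\Lambda\varepsilon\Big(1+\frac{ct}{\kappa(1-c)}\Big)+2He^{-\rho t/6}.\tag{2.7}$$

*First use of (2.7).* Let $u$ and $u'$ be normalized with $\|u-u'\|=2\varepsilon$ and $0<\varepsilon<1$. Take
$$v=\min(u,u'),\qquad c=1-\sqrt\varepsilon,\qquad t=\lceil(6/\rho)\ln(16\varepsilon^{-1/3})\rceil .$$
Adding $(1-c)V(u)\le\Lambda\sqrt\varepsilon$ to (2.7) gives
$$V(u)-V(u')\le\sqrt\varepsilon\,(6t+3d+3\Lambda t/\kappa)+\varepsilon^{1/3}H/8 .$$
Since $\varepsilon^{1/6}\ln(1/\varepsilon)\le6/e$, we have $\varepsilon^{1/6}t\le23/\rho$. Hence, by symmetry in $u$ and $u'$,
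$$|V(u)-V(u')|\le\varepsilon^{1/3}\Big(\frac{138}{\rho}+3d+\frac{69\Lambda}{\kappa\rho}+\frac H8\Big).\tag{2.8}$$
This is also true for $\varepsilon=0$ and $\varepsilon=1$.

Now let $u$ and $u'$ have mass at most 1 and distance $\delta$. Complete each of them to mass 1 by adding a multiple of one fixed normalized position that has a new common label $o$. By Lemma 2.1(b), $V$ is additive over common labels. The completed positions satisfy (2.8) with some $\varepsilon\le\delta$. The values of the added parts differ by at most $\Lambda\min(\delta,1)\le\Lambda\delta^{1/3}$. Therefore $H\le138/\rho+3d+70\Lambda/(\kappa\rho)+H/8$, and so
$$H\le\frac{158}{\rho}+4d+\frac{80\Lambda}{\kappa\rho}.\tag{2.9}$$

*Second use of (2.7).* We need two overlapping positions whose values are nearly extreme. Apply Lemma 2.1(c), with $N=1$, to a normalized position of value at least $\Lambda-\frac12$. Apply Lemma 2.1(d), with $N=1$, to one of value at most $\frac12$. As $\beta\ge\frac12$, we obtain normalized positions $u^+$ and $u^-$ with
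$$V(u^+)\ge\Lambda-\tfrac32,\qquad V(u^-)\le3.$$
In both of them the conditional law of the state, given the labels, is a mixture of rows $p_{i\,\cdot}(a,b)$.

By Lemma 2.1(b) there is a label $\omega^+$ such that $u^+$, conditioned on $\omega=\omega^+$, has value at least $\Lambda-\frac32$. Let $\mu(\theta,i)$ be this conditional law. Put $\nu(\omega,i)=\sum_\theta u^-(\theta,\omega,i)$, and define
$$u(\theta,\omega,i)=\mu(\theta,i)\,\nu(\omega),\qquad u'(\theta,\omega,i)=\mu(\theta)\,\nu(\omega,i).$$
In $u$, player 1 can act as though $\omega$ were $\omega^+$. The true $\omega$ is then merely a lottery of player 2, so $V(u)\ge\Lambda-\frac32$. Lemma 2.1(d) with $N=0$ gives $V(u')\le V(u^-)\le3$.

The labels have the same law under $u$ and $u'$, so $\|\min(u,u')\|\ge\rho$ by S. We may therefore use (2.7) with $\varepsilon=1-\rho$. Take $t=t_0$ and define $c$ by $c/(1-c)=\kappa\rho/(2t)$. Then $\kappa\rho/(3t)\le c\le\frac13$. Since $(1-\rho)(1+\rho/2)\le1-\rho/2$, we get
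$$\frac{\kappa\rho^2\Lambda}{6t}\le\frac{c\rho\Lambda}{2}\le6t+3d+4+2He^{-\rho t/6}.\tag{2.10}$$

We have $te^{-\rho t/12}\le5/\rho$ and, by (2.1), $e^{-\rho t/12}\le(\kappa\rho/10)^4$. Thus $1920\,te^{-\rho t/6}\le\kappa^2\rho^3$. With (2.9) this gives
$$2He^{-\rho t/6}\le1+d+\frac{\kappa\rho^2\Lambda}{12t}.$$
Substitution in (2.10) shows that $\Lambda\le12t(6t+4d+5)/(\kappa\rho^2)\le C$. Finally, (2.9) gives $H\le81C/(\kappa\rho)$. ∎

For a normalized $u$ and policies $\pi,\psi$, let $R_n(u,\pi,\psi)$ and $T_n(u,\pi,\psi)$ be the expected undiscounted sums of $r$ and of $\tau$ over the first $n$ epochs. For $n=1$ they depend only on the first decision rules, and we denote them by $r(u,\pi,\psi)$ and $\tau(u,\pi,\psi)$. We can now state the main theorem.

THEOREM 2.1. Under S and D there are a constant $g^*$ and a bounded function $h^*$ on the normalized positions such that, for all such $u$,
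$$h^*(u)=\max_\pi\min_\psi\,\{r(u,\pi,\psi)-g^*\tau(u,\pi,\psi)+h^*(L(\pi,\psi)u)\}.\tag{2.11}$$
Here $\pi$ and $\psi$ range over the decision rules, and max and min may be interchanged. With $K=C\operatorname{sp}(r-g^*\tau)$,
$$0\le h^*\le K,\qquad |h^*(u)-h^*(u')|\le\frac{81K}{\kappa\rho}\|u-u'\|^{1/3}.$$
No other constant than $g^*$ admits a bounded solution.

PROOF. Let $V_\beta(u;g)$ be the discounted value for $\varphi=r-g\tau$. Its infimum over the normalized $u$ is continuous in $g$. By A1 it is nonnegative at $g=-M/\tau_0$ and nonpositive at $g=M/\tau_0$. Choose a zero $g_\beta$ between these points, and put $h_\beta=V_\beta(\cdot\,;g_\beta)$. By Lemma 2.4, for $\beta\ge\frac12$ the function $h_\beta$ satisfies the two stated bounds with $g_\beta$ in place of $g^*$.

Values do not depend on the names of the labels, so we may code all $\theta$ and $o$ by integers. The normalized positions then form a separable metric space, on which the $h_\beta$ are uniformly bounded and equicontinuous. Along some sequence $\beta\to1$ we therefore have $g_\beta\to g^*$ and $h_\beta\to h^*$ pointwise. The limit $h^*$ satisfies the stated bounds.

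Fix $u$, and let $\pi^\beta$ and $\psi^\beta$ be optimal policies for $V_\beta(u;g_\beta)$. By A2 they converge pointwise along a subsequence, say to $\pi^*$ and $\psi^*$. By dominated convergence, $R_n$, $T_n$ and the position $u_n$ (in norm) depend continuously on the policies. Using equicontinuity, we pass to the limit in Lemma 2.1(c) and (d). This gives, for all $n$, $\pi$ and $\psi$,
$$h^*(u)\le R_n(u,\pi^*,\psi)-g^*T_n(u,\pi^*,\psi)+h^*(u_n(\pi^*,\psi)),\tag{2.12}$$
$$h^*(u)\ge R_n(u,\pi,\psi^*)-g^*T_n(u,\pi,\psi^*)+h^*(u_n(\pi,\psi^*)).\tag{2.13}$$
For $n=1$ these say that the first rules of $\pi^*$ and $\psi^*$ form a saddle point in (2.11), with value $h^*(u)$.

Now let $(g,h)$ be any bounded solution. Against $\psi^*$, choose at each epoch a rule of player 1 that attains the maximum for the current position. Summing over the epochs shows that $R_n-gT_n$ is bounded below. By (2.13), $R_n-g^*T_n\le K$. Since $T_n\ge n\tau_0$, it follows that $g\le g^*$. In the same way, minimizing rules against $\pi^*$ give $g\ge g^*$. ∎

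The next theorem is the two-person form of the strong average optimality considered in [6].

THEOREM 2.2. Assume S and D. For every normalized $u$ there are policies $\pi^*$ and $\psi^*$ such that, for all $n\ge1$ and all policies $\pi$ and $\psi$,
$$\frac{R_n(u,\pi^*,\psi)}{T_n(u,\pi^*,\psi)}\ge g^*-\frac{K}{n\tau_0},\qquad \frac{R_n(u,\pi,\psi^*)}{T_n(u,\pi,\psi^*)}\le g^*+\frac{K}{n\tau_0}.$$

PROOF. Use (2.12) and (2.13), together with $0\le h^*\le K$ and $T_n\ge n\tau_0$. ∎

Thus $\pi^*$ guarantees $g^*$ for the limit inferior of the average reward, and $\psi^*$ guarantees it for the limit superior. For $\tau\equiv1$ the game has the uniform value $g^*$. This value does not depend on the initial state or on what the players know in the initial position.

## 3. THE VALUE-ITERATION METHOD

We continue to assume S and D. For real $g$, let $V_n(u;g)$ be the value of the undiscounted game of $n$ epochs with rewards $r-g\tau$. The arguments for Lemma 2.1(c) and (d) apply to this game too. Hence $V_0=0$ and
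$$V_n(u;g)=\max_\pi\min_\psi\,\{r(u,\pi,\psi)-g\tau(u,\pi,\psi)+V_{n-1}(L(\pi,\psi)u;g)\}.\tag{3.1}$$

THEOREM 3.1. Assume S and D, let $u$ be normalized and let $n\ge1$. The equation $V_n(u;g)=0$ has a unique root $g_n$, and $|g_n-g^*|\le K/(n\tau_0)$. If $\tau\equiv1$, then
$$|V_n(u;0)-ng^*|\le C\operatorname{sp}(r).\tag{3.2}$$

PROOF. By (2.12) and (2.13), $|V_n(u;g^*)|\le K$. By A1, the difference quotients of $V_n(u;\cdot)$ lie between $-nM$ and $-n\tau_0$. This proves the first assertion. For $\tau\equiv1$ we have $V_n(u;g)=V_n(u;0)-ng$ and $K=C\operatorname{sp}(r)$. ∎

Suppose in particular that all sets are finite, the data are rational, $\tau\equiv1$ and $0\le r\le1$. To find $g^*$ within $\delta$, it suffices by (3.2) to solve the game of $\lceil C/\delta\rceil$ epochs. A finite zero-sum game with perfect recall is solved by a linear program whose size is polynomial in the size of its tree [16].

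For $d=0$ the number of epochs depends only on $\rho$ and $\delta$. So, for fixed $\rho$ and $\delta$, the value $g^*$ is approximated within $\delta$ in time polynomial in the size of the model. For $d\ge1$ the same is true when $d$ and $|X|$ are also fixed.

## 4. COUNTEREXAMPLES

In this section $\tau\equiv1$. We first show that the other recurrency conditions of [6] cannot take the place of S. The example is essentially that of Kaijser [8].

Let $\xi_{-1},\xi_0,\xi_1,\dots$ be independent fair bits, and let the state at epoch $n$ be $(\xi_{n-1},\xi_n)$. Player 2 has one action and no signals. Player 1 sees $\xi_{n-1}+\xi_n$ modulo 2, and earns 1 if he guesses $\xi_n$. All two-step transition probabilities equal $\frac14$. Hence C1 and C2 hold, and C3 holds with $\nu=2$ and $\rho=1$. The average reward is 1 if the initial state is known, and $\frac12$ if it is uniformly distributed. A bounded solution to (2.11) would make these two numbers equal, so there is none.

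We next keep S and omit D. By a *finite game with public signals* we mean a game $\Gamma$ with finite sets of states $k$, moves $a,b$ and signals $y$, and with rewards $r(k,a,b)$. The next state and the signal are drawn with probability $\gamma(k',y|k,a,b)$, after which both players are told $(a,b,y)$. No recurrency condition is imposed on $\Gamma$.

THEOREM 4.1. Let $\Gamma$ be a finite game with public signals, a known initial state and rewards in $[0,1]$. Let $0<\rho<1$. There is a finite game $\Gamma'$ of the form described in section 1, without the disclosure D and with a given initial distribution, such that:

(a) there is a distribution $\mu$ with $p_{ij}(\cdot,\cdot)\ge\rho\mu(j)$ for all states and actions, so that S holds;

(b) both players observe both actions;

(c) for every $n$, the games $\Gamma$ and $\Gamma'$ have the same value over $n$ epochs.

PROOF. The state of $\Gamma$ will be stored by the players themselves, as a sum of two random shares. Each player also holds a password, which may be given away to his opponent if he cheats. Additive shares and one-time pads are standard devices from cryptography (see [12]).

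*Construction.* Identify the state set $E$ of $\Gamma$ with a cyclic group in which the initial state is 0. Put $\eta=1-\rho$, and let $Z$ be a set of at least $2/\eta$ passwords.

A *message* of player 1 is a quadruple $(a,k_1,s_1,g_1)$. It consists of a move of $\Gamma$, a share in $E$, a password in $Z$ and a guess in $Z$. A message $(b,k_2,s_2,g_2)$ of player 2 is defined likewise. Give each of the two message sets the structure of a cyclic group, and take these sets as the action sets of $\Gamma'$.

A state of $\Gamma'$ consists of a *memory* and a *fresh part*. The fresh part is drawn anew at every epoch and has the following independent components:

- for each player, a pad that is uniform on his message set;
- an element $\chi$ that is uniform on $E$;
- a random table $\Phi$ whose entry $\Phi(k,a,b)$ has law $\gamma(\cdot,\cdot|k,a,b)$.

The first signal of a player is his pad. His message is the sum of his action and his pad. Given the messages, put
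$$k=k_1+k_2,\qquad (k',y)=\Phi(k,a,b),\qquad k_1'=\chi,\qquad k_2'=k'-\chi .$$
The second signal of player $l$ contains both actions, the triple $(a,b,y)$ and his new share $k_l'$.

With probability $\rho$, independently of everything else, the next memory is blank. Otherwise it holds the pairs $(k_1',s_1)$ and $(k_2',s_2)$. The initial memory holds the shares 0 and no passwords.

We say that player $l$ *cheats* if his $k_l$ is not the share he was last given, or his $s_l$ is not the password he last used. At epoch 0 he cheats if $k_l\ne0$. He is *caught* if he cheats while the memory is not blank. This event is determined by the state and the actions. When a player is caught, his current password is added to the second signal of his opponent. The reward is
$$r(k,a,b)+\frac2\eta\Big(1\{g_1=s_2\}-1\{g_2=s_1\}+1\{2\text{ is caught}\}-1\{1\text{ is caught}\}\Big).\tag{4.1}$$
Properties (a) and (b) are clear.

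*Equality of the values.* Let $\pi$ be a policy of player 1 in $\Gamma$. In $\Gamma'$ let him draw a uniform password at the start, never cheat, and choose his moves by applying $\pi$ to the triples $(a,b,y)$. As his guess he uses the password most recently shown to him, or a uniform one if none has been shown. Let player 2 use any policy $\psi$.

The messages of player 1 do not depend on his pads. His visible actions are therefore uniform noise that is independent of his messages. He is never caught, and the memory has no influence on the moves, the shares or $y$. Consequently the process of all moves, all shares, all signals $y$ and all messages of player 2 is independent of three things taken together: the password of player 1, his uniform guesses, and the epochs at which the memory is blank.

Condition on this process, and consider the expectation of the second term of (4.1) at epoch $n$. The guess of player 2 contributes $-2/(\eta|Z|)\ge-1$. There are three cases.

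- Player 2 has not cheated up to and including epoch $n$. Then player 1 guesses uniformly, and the expectation is 0.
- Player 2 cheats at epoch $n$. He is caught with probability at least $\eta$, so the expectation is at least $2-1=1$.
- Player 2 last cheated at an earlier epoch. With probability at least $\eta$ he was caught then. His password has not changed since, so in that event the guess of player 1 is right. The expectation is again at least 1.

Let $F_n$ be the event that player 2 cheats at or before epoch $n$. We have shown that the second term of (4.1) has expectation at least $P(F_n)$.

Now modify $\psi$. From the first epoch at which it would cheat, let player 2 report his true share, keep his password and make a fixed move. Under the modified policy, $k_1+k_2$ evolves as the state of $\Gamma$. Each new share of player 2 is uniform and independent of $(k',y)$ and of the past, and the subsequent states do not otherwise depend on $\chi$. His shares, his pads and the visible actions of player 1 thus serve only as private lotteries. So his moves are those of a policy $\hat\psi$ of $\Gamma$.

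Outside $F_n$ the original and the modified play agree up to epoch $n$. As $0\le r\le1$, the expectation of the first term of (4.1) is at least the expected reward at epoch $n$ of $\Gamma$ under $(\pi,\hat\psi)$, minus $P(F_n)$.

Adding the two terms, we see that at every epoch player 1 earns in expectation at least what he earns in $\Gamma$ under $(\pi,\hat\psi)$. Taking $\pi$ optimal shows that the value of $\Gamma'$ over any number of epochs is at least that of $\Gamma$. The same argument with the players interchanged gives the reverse inequality. ∎

COROLLARY 4.1. Fix a rational $\rho$ with $0<\rho<1$, and consider the finite games that satisfy S with this $\rho$ and have observed actions, without the disclosure D.

(a) There is such a game for which the value over $n$ epochs, divided by $n$, does not converge.

(b) No algorithm, given such a game with rational data and a number $\delta>0$, computes the limit of this quotient within $\delta$, even if the limit is known to exist.

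PROOF. Section 3 of [17] gives a finite game with public signals for which the quotient does not converge. For finite games with one player and no signals the limit exists [15], but no algorithm approximates it ([9, Theorem 4.4], see also [2, section 2.3]).

In both cases we may scale the rewards into $[0,1]$. We may also make the initial state known, by adding one preliminary epoch in which the original initial state is drawn. This does not affect the limit points of the quotient. Now apply Theorem 4.1, whose construction is effective for rational data. ∎

REMARK. The transition matrices of $\Gamma'$ contain zeros, because an honest player must never be caught. We leave open whether the limit value exists without D in finite games whose transition and signal probabilities are all strictly positive. We also do not claim that the dependence of $C$ on $\rho$ and $d$ is the best possible.
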